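# Gaussian Evolution Strategies at the Cost of Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution Strategies (ES) needs large populations, but workers with independent Gaussian weight perturbations cannot share the matrix multiplications that make batched inference fast. Low-rank perturbations recover the speed at the price of changing the expected update. We show that this trade is unnecessary. We introduce QUILT (QUasi-Independent Linear-layer Tiles), in which each worker assembles its weights tile by tile from a few shared parent networks. Every worker then has an exactly Gaussian, full-rank perturbation, so the update is unbiased at every noise scale and for every square-integrable fitness, including discontinuous ones. We prove three results. (1) With two parents, QUILT uses exactly the multiply-adds of batched inference, and its mean squared error nearly equals that of independent ES: for sign-valued scores, 7 billion parameters and 1024 workers, the excess is below 0.3%. (2) With polylogarithmically many parents, the maximal correlation between two of $N$ workers is $o(1/N)$ as the width $n$ grows. Every population average then has the mean and, up to a factor $1+o(1)$, the covariance that it has under independent sampling, while arithmetic and memory traffic are $1+o(1)$ times those of inference. (3) No method that adds low-rank corrections to a bounded number of shared matrices can achieve this: in the worst case a rank-$r$ worker is worth $\mathcal O(r/n)$ of a Gaussian one.

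## 1 Introduction

ES estimates the gradient of a Gaussian-smoothed objective from fitness values alone. It can therefore train integer networks, sampled decoders and other systems through which backpropagation cannot pass. The estimate needs many workers, each with its own perturbed weights. When the perturbations are independent, every weight fetched from memory serves one worker only, and the accelerator spends its time moving data (Salimans et al., 2017; Sarkar et al., 2025).

EGGROLL (Sarkar et al., 2025) removes this bottleneck by giving each worker a low-rank perturbation, and trains large models at close to inference speed. Its update agrees with Gaussian ES in two limits: when the rank grows, and when the noise is small enough to linearise a locally smooth fitness. Outside these limits the expected update need not be the gradient of any function, and it can be repelled by an optimum (Kaya and Hashemi, 2026). Yet discontinuous objectives at non-vanishing noise are a main reason to use ES. This leaves a basic question:

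> *Can Gaussian ES itself be run at the cost of batched inference, with no loss in bias or variance, for every fitness function?*

We prove that it can. An accelerator does not need all workers to share a weight matrix. It only needs each *tile* that it loads to be used by many workers, and the set of those workers may change from tile to tile. QUILT exploits this by crossover. In its simplest form it stores two parents, $M+\sigma G$ and $M-\sigma G$, where $G$ is Gaussian, and each worker tosses a coin for each tile to decide which parent to read.

Unbiasedness follows at once. The difficulty is that the workers are strongly dependent, since any two of them agree on about half of their weights. We control this dependence in two steps. For two parents, we bound the excess variance of the update by the size of a single tile (Theorem 1). Our main result adds a fast random change of basis and a random quadrature rule over the noise radius. It shows that the dependence then becomes negligible for *all* square-integrable statistics (Theorem 2). Finally, we prove that low-rank and other additive corrections must lose most of the population on some bounded fitness (Theorem 3).

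The table compares the methods for one $m\times n$ matrix, with $d=mn$ and $N$ workers.

| Method | Multiply-adds per worker | Weights stored | Exactly Gaussian | Guarantee for general fitness |
|---|---|---|---|---|
| Independent ES | $d$ | $Nd$ | yes | reference |
| EGGROLL | $d+r(m+n)$ | $d+Nr(m+n)$ | no | biased at finite rank |
| Flipout | $2d$ | $2d$ | yes | unbiased, variance floor measured empirically |
| QUILT, two parents | $d$ | $2d$ | yes | unbiased, total variance bounded |
| QUILT, order $K$ | $(1+o(1))d$ | $\mathcal O(d\log^2 d)$ | yes | unbiased, full covariance matched |

## 2 Preliminaries

### 2.1 Gaussian Evolution Strategies

Let $M\in\mathbb R^d$ collect the parameters of a network, let $f$ be its fitness, and let $J(M)=\mathbb E[f(M+\sigma E)]$ with $E\sim\mathcal N(0,I_d)$. A worker with perturbation $E_i$ returns a score $F(E_i)$, and the update direction is

$$\hat g=\frac1{\sigma N}\sum_{i=1}^N E_i\,F(E_i).$$

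The score may be the fitness minus a fixed baseline, the antithetic difference $\frac12(f(M+\sigma E)-f(M-\sigma E))$, or a fixed function of these, such as a sign. An antithetic pair counts as one sample. Scores may contain noise that is independent across workers. We condition on any shared minibatch.

**Assumption 1 (Square Integrability).** $\mathbb E[\|E\|^2F(E)^2]<\infty$.

We assume no continuity and place no restriction on $\sigma>0$. Write

$$g=\sigma^{-1}\mathbb E[E\,F(E)],\qquad \Sigma=\sigma^{-2}\operatorname{Cov}(E\,F(E)).$$

*Independent ES* draws the $E_i$ independently, so its update has mean $g$ and covariance $\Sigma/N$. For unshaped scores, $g=\nabla J(M)$.

### 2.2 Dependent Populations

Our workers are i.i.d. conditionally on a shared random state $\omega$. For every square-integrable statistic $h$, the law of total variance gives

$$\operatorname{Var}\Big(\frac1N\sum_{i=1}^N h(E_i)\Big)=\frac{\operatorname{Var}h}{N}+\Big(1-\frac1N\Big)\operatorname{Var}\big(\mathbb E[h(E_1)\mid\omega]\big).\tag{1}$$

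The second term is a floor that a larger population does not remove. Its worst-case size is

$$\lambda:=\sup_{h}\frac{\operatorname{Var}(\mathbb E[h(E_1)\mid\omega])}{\operatorname{Var}h}.$$

This number is the maximal correlation (Rényi, 1959) between any two workers. The population is as good as an independent one for every statistic exactly when $N\lambda$ is small.

### 2.3 Cost Model

We use the two-level memory model of Hong and Kung (1981). Fast memory holds one $t\times t$ tile, two vectors of length $t$ and $\mathcal O(1)$ further words. Tiled inference loads each tile of an $m\times n$ matrix once. For each of the $N$ inputs, it then reads $t$ activations and $t$ partial sums, applies the tile, and writes the sums back. With $d=mn$, it performs

$$Nd\ \text{ multiply-adds},\qquad d+2Nd/t\ \text{ reads},\qquad Nd/t\ \text{ writes}.$$

With $S$ words of fast memory we can take $t=\sqrt S-\mathcal O(1)$. The number of reads is then optimal to leading order for large $N$, because classical matrix multiplication needs at least $2Nd/\sqrt S-2S$ reads (Smith et al., 2017). Independent ES must read or regenerate $Nd$ weights.

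## 3 Related Work

### 3.1 Efficient Weight Perturbations

The closest predecessor of QUILT is Flipout (Wen et al., 2018). It multiplies one shared Gaussian matrix entrywise by a rank-one sign matrix for each worker. The idea of preserving the Gaussian law by flipping signs is theirs, as is a variance decomposition analogous to (1). Flipout needs a second dense multiplication, and Wen et al. show by experiment that its variance floor is small. QUILT removes the second multiplication and bounds the floor for arbitrary fitness.

Sarkar et al. (2025) prove consistency of EGGROLL in the two limits described above. Kaya and Hashemi (2026) identify its mean update at finite rank, and show that its variance is close to that of dense ES for affine fitness. Our lower bound concerns general bounded fitness and does not conflict with these results.

Local reparameterisation (Kingma et al., 2015) is exact when a matrix is used once. Lazy sampling (Lu, 2021) extends exactness to repeated use, at a cost per product that grows with the number of earlier products. Choromanski et al. (2018) reduce variance with orthogonal and Hadamard search directions. Trapdoored matrices (Vaikuntanathan and Zamir, 2026; see also Pillai et al., 2026) aim to imitate dense random matrices against efficient tests, under hardness conjectures. Our guarantees are unconditional and allow unlimited reuse of the weights.

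### 3.2 Recombination and Sampling Tools

Uniform crossover (Syswerda, 1989) and discrete recombination (Beyer and Schwefel, 2002) are classical search operators. We use crossover instead to sample a prescribed distribution cheaply. Routing inputs to different copies of a weight block resembles the computation in mixture-of-experts layers (Gale et al., 2023). We also borrow the randomised Hadamard transform (Ailon and Chazelle, 2009), the martingale step of the cube method (Deville and Tillé, 2004), and the tensorisation of maximal correlation (Witsenhausen, 1975).

## 4 QUILT

### 4.1 Two-Parent Crossover

Partition the parameters into $q$ tiles with at most $t^2$ entries each, using $t\times t$ blocks for matrices. Write $X_b$ for the part of $X$ in tile $b$.

> **Algorithm 1 (two-parent QUILT).**
> 1. Draw $G\sim\mathcal N(0,I_d)$ and store the parents $W^\pm=M\pm\sigma G$.
> 2. Each worker $i$ draws independent uniform signs $s_{ib}$ and reads tile $b$ from $W^{s_{ib}}$. Its perturbation is $(E_i)_b=s_{ib}G_b$.
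> 3. Collect the scores $F_i$ and return $\displaystyle \hat g_b=\frac{G_b}{\sigma N}\sum_i s_{ib}F_i$.

The shared state is $\omega=G$. If the parents are rounded entrywise to the inference datatype, each worker runs exactly the rounded network $M+\sigma E_i$. Integer models therefore need no separate perturbation pathway.

### 4.2 Crossover of Order $K$

Two kinds of statistic can see the dependence in Algorithm 1. A function of a single tile receives only two distinct inputs, and $\|E_i\|$ is the same for all workers. We remove the first effect by a change of basis, and the second by using several parents and several radii.

Consider an $m\times n$ matrix $M$, where $t\le m,n$ and all three are powers of two. A *random rotation* is a matrix $DH\Pi$. Here $D$ is a diagonal matrix of independent uniform signs, $H$ is the orthogonal Walsh–Hadamard matrix, and $\Pi$ is an independent uniform permutation matrix. The radii come from the following lemma, proved in Appendix C.1.

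**Lemma 1 (Random Quadrature).** *Let $R_1,\dots,R_L$ be real numbers. In $\mathcal O(LK^3)$ operations one can sample a probability measure $\nu$, supported on at most $K$ of them, such that $\mathbb E[\nu]=\frac1L\sum_l\delta_{R_l}$ and, almost surely,*

$$\int\rho^{2j}\,d\nu(\rho)=\frac1L\sum_{l}R_l^{2j}\qquad(0\le j<K).$$

> **Algorithm 2 (QUILT of order $K\ge2$).**
> 1. Draw independent random rotations $U\in\mathbb R^{m\times m}$ and $V\in\mathbb R^{n\times n}$.
> 2. Draw $\Theta=(\Theta^1,\dots,\Theta^K)$ uniformly from the unit sphere of $(\mathbb R^{m\times n})^K$.
> 3. Draw $L=K^K$ independent $\chi_{Kd}$ variables, and compress them to $\nu$ by Lemma 1.
> 4. Store the parents $U^\top MV+s\sigma\rho\,\Theta^k$ for $s=\pm1$, $k\le K$ and $\rho\in\operatorname{supp}\nu$. There are at most $2K^2$.
> 5. Each worker $i$ draws one radius $\rho_i\sim\nu$ and, independently for each tile $b$, a uniform pair $(s_{ib},k_{ib})$. It reads tile $b$ from the corresponding parent. Its perturbation is
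> $$E_i=U\tilde E_iV^\top,\qquad(\tilde E_i)_b=s_{ib}\,\rho_i\,\Theta^{k_{ib}}_b .$$

The shared state is $\omega=(U,V,\Theta,\nu)$. In a network, Algorithm 2 is run independently for each matrix. Vector parameters receive independent Gaussian noise for each worker.

### 4.3 Hardware-Efficient Implementation

For every tile and parent, keep a list of the workers that chose that parent. The forward pass loads each version of the tile once and streams the listed workers through it. In Algorithm 2, each input is first multiplied by $V^\top$ and each output by $U$.

**Proposition 1 (Cost).** *With $c$ parents, one batched product takes $Nd$ multiply-adds, $Nd/t$ writes, and at most*

$$cd+2Nd/t+(N+c)d/t^2$$

*reads. Algorithm 2 adds $\mathcal O(N(m\log m+n\log n))$ operations and memory accesses for the rotations. Sampling the population and forming the update take, once per generation,*

- *$\mathcal O(d+Nd/t^2)$ operations for Algorithm 1;*
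- *$\mathcal O((K^2+\log d)d+Nd/t^2+K^{K+3})$ operations for Algorithm 2.*

For comparison, forming the rank-one EGGROLL update by classical matrix multiplication takes $Nd$ multiply-adds. In the roofline accounting of Sarkar et al. (2025), an $8192\times8192$ layer becomes compute-bound at a batch size of about 650 under Algorithm 1, against 324 for inference and 352 for EGGROLL.

## 5 Analysis

*All proofs are given in Appendices A to E.*

We first study the two-parent update. We then prove the main theorem on the dependence between workers, and close with the lower bound for additive methods.

### 5.1 Variance with Two Parents

**Theorem 1 (Two Parents Suffice for Total Variance).** *Let Assumption 1 hold. In Algorithm 1 each $E_i$ has law $\mathcal N(0,I_d)$, so $\mathbb E[\hat g]=g$. Moreover,*

$$0\le\mathbb E\|\hat g-g\|^2-\frac{\operatorname{tr}\Sigma}{N}\le\frac1{\sigma^2}\,\mathbb E\Big[\max_b\|E_b\|^2\,F(E)^2\Big].$$

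*If $|F|\le1$, the right-hand side is at most $\tau/\sigma^2$, where $\tau=(t+\sqrt{2\log q})^2+1$. If $F$ takes values in $\{-1,1\}$, the mean squared error is at most $1+N\tau/(d-1)$ times that of independent ES.*

The error of independent ES scales with the number of parameters divided by $N$. The excess scales with the number of parameters in one tile. The population therefore behaves like an independent one until $N$ approaches the number of tiles. For $d=7\cdot10^9$, $t=128$, $q\approx d/t^2$ and $N=1024$, the ratio is below $1.003$. Larger populations can be formed from independent groups, with the same ratio.

### 5.2 Asymptotic Independence

Total variance does not describe the directions in which noise falls. These matter for neural networks, where progress depends on the noise weighted by curvature (Malladi et al., 2023). Our main theorem controls every direction and every statistic.

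**Theorem 2 (Near-Independence of QUILT).** *Run Algorithm 2 on every matrix of a network, and let $n_{\min}$ be the smallest side length among these matrices. Then each worker's perturbation of the whole network is exactly standard Gaussian, the workers are i.i.d. given $\omega$, and*

$$\lambda\le4K^{-K}+12K^3\,\frac{t+2}{n_{\min}}.$$

The bound does not depend on the depth of the network, the fitness, the noise scale, or the number of times each matrix is used.

To see why it holds, expand a statistic in Hermite polynomials. The random signs remove all odd degrees. A component that involves $j$ distinct tiles is damped by $K^{-j}$, because two workers must select the same matrix $\Theta^k$ on each of those tiles. After rotation, almost all of the weight that survives this damping lies on the polynomials in $\|E\|^2$ of degree below $K$. No rotation can affect these polynomials, but their contribution is essentially a polynomial in the radius, which the quadrature rule averages out.

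**Corollary 1 (Equivalence with Independent ES).** *Under Assumption 1 and the conditions of Theorem 2, the following hold.*

1. *The update satisfies $\mathbb E[\hat g]=g$ and*
$$\Sigma/N\preceq\operatorname{Cov}(\hat g)\preceq(1+N\lambda)\,\Sigma/N.$$
*The same holds for the average of any square-integrable vector statistic, with its own mean and covariance.*

2. *If a statistic $h$, such as a discrete reward, takes $v$ values, then $(h(E_1),\dots,h(E_N))$ is within total variation distance $\sqrt{(v-1)N\lambda/2}$ of an i.i.d. sample.*

3. *Suppose that $g=\nabla J$, that $J$ is bounded above, and that $-\nabla^2J\preceq Q$ everywhere for some $Q\succeq0$. Iterate $M_{a+1}=M_a+\alpha\hat g$ with a fresh population at each step and $0<\alpha\le1/\|Q\|$. Then*
$$\frac1T\sum_{a<T}\mathbb E\|\nabla J(M_a)\|^2\le\frac{2(\sup J-J(M_0))}{\alpha T}+\frac{\alpha(1+N\lambda)}{N}\sup_M\operatorname{tr}(Q\Sigma(M)).$$

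Part 3 is the usual guarantee for independent ES, with $N$ replaced by $N/(1+N\lambda)$. Any analysis that uses only the mean of the update and an upper bound on its covariance transfers in the same way.

Combining Theorem 2 with Proposition 1 answers the question of Section 1.

**Corollary 2 (Gaussian ES at Inference Cost).** *Let the matrices be $n\times n$. Let $n\to\infty$ and $t\to\infty$ with $t\le\sqrt n/\log^4n$. Take $K$ to be the least integer with $K^K\ge n$, and take $N=\lceil t\log^3n\rceil$. Then*

$$N\lambda=\mathcal O(1/\log^2n).$$

*Algorithm 2 stores $\mathcal O(\log^2n)$ parents. Its arithmetic, reads and writes, including sampling and the update, are each $1+o(1)$ times those of tiled inference.*

For larger populations, run independent groups of this size. The cost ratios and the covariance bound are unchanged.

Scores that depend on the whole population, such as centred ranks, are not of the form $F(E_i)$. One can instead rank each worker against an independent group. Conditionally on that group the score has the required form, and the expected centred-rank update is that of independent ES.

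### 5.3 Limits of Additive Perturbations

One might hope to repair EGGROLL with a better score function, or by adding a dense Gaussian matrix shared by the population. We rule out all such repairs. Normalise to $M=0$ and $\sigma=1$. Let $\mathcal C\subset\mathbb R^d$ be a closed symmetric cone, with Gaussian width

$$w=\mathbb E\sup\{\langle G,\Delta\rangle:\Delta\in\mathcal C,\ \|\Delta\|\le1\}.$$

Call a method *$(k,\mathcal C)$-additive* if its $N$ queries always fall into at most $k$ classes, such that any two queries in a class differ by an element of $\mathcal C$. The queries may be adaptive, and the output $\hat g$ may be any function of the observations.

A method that adds rank-$r$ corrections to $k$ shared matrices is of this form, with $\mathcal C$ the matrices of rank at most $2r$. In that case $w\le\sqrt{2r}(\sqrt m+\sqrt n)$.

We measure an update by its signal-to-noise ratio,

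$$\mathrm{SNR}=\frac{(\mathbb E\langle\hat g,g\rangle)^2}{\mathbb E\|\hat g\|^2},$$

which governs the progress of one step on a smooth objective.

**Theorem 3 (Additive Methods Lose the Population).** *For every $\mathcal C$ and $d\ge25$, there is a distribution over noisy fitness functions with values in $\{-1,0,1\}$ on which every $(k,\mathcal C)$-additive method has*

$$\mathrm{SNR}\le\frac1d\Big(k+1+\frac{4N(w+2\sqrt{\log d})^2}{d}\Big).$$

*On the same distribution, Algorithm 1 has $\mathrm{SNR}\ge(1-o(1))N/(\pi^2d)$ as $d\to\infty$ with $N\tau=o(d)$. Here the expectations also average over the fitness.*

For $n\times n$ matrices, the effective population of any rank-$r$ method is thus $\mathcal O(k+Nr/n)$ in the worst case. With $N=n$, $r=1$ and $k=\mathcal O(1)$, it is bounded, while that of QUILT is of order $n$. Crossover avoids the bound because two workers differ by a dense matrix that neither of them has to apply.

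## 6 Conclusion

Gaussian ES need not be approximated to run at the cost of inference. Tile-wise crossover gives every worker an exactly Gaussian perturbation. Two parents nearly match the total variance of independent sampling, and polylogarithmically many match the covariance of every statistic. Low-rank corrections cannot provide either guarantee for general fitness.

Our costs are operation and traffic counts; we have not measured the overhead of gathering activations in a real kernel. Theorem 1 is informative at current model sizes. Theorem 2 needs widths well above $t^2$ and should be read asymptotically. Theorem 3 is a worst-case statement and leaves room for low rank to work well on benign objectives. It remains open whether a constant number of parents can give $N\lambda\to0$.

## References

- N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 2009.
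- H.-G. Beyer and H.-P. Schwefel. Evolution strategies: a comprehensive introduction. *Natural Computing*, 2002.
- K. Choromanski, M. Rowland, V. Sindhwani, R. Turner and A. Weller. Structured evolution with compact architectures for scalable policy optimization. *ICML*, 2018.
- J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.
- T. Gale, D. Narayanan, C. Young and M. Zaharia. MegaBlocks: efficient sparse training with mixture-of-experts. *MLSys*, 2023.
- J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. *STOC*, 1981.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- E. C. Kaya and A. Hashemi. EGGROLL, unrolled: understanding and improving low-rank evolution strategies at scale. arXiv:2609.10980, 2026.
- D. Kingma, T. Salimans and M. Welling. Variational dropout and the local reparameterization trick. *NeurIPS*, 2015.
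- Y. M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. arXiv:2101.07464, 2021.
- S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
- N. Pillai, A. Smith and V. Vaikuntanathan. On the pseudo-mixing of Kac's walk. arXiv:2608.17374, 2026.
- A. Rényi. On measures of dependence. *Acta Math. Acad. Sci. Hungar.*, 1959.
- T. Salimans, J. Ho, X. Chen, S. Sidor and I. Sutskever. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864, 2017.
- B. Sarkar, M. Fellows, J. A. Duque et al. Evolution strategies at the hyperscale. arXiv:2511.16652, 2025.
- T. Smith, B. Lowery, J. Langou and R. van de Geijn. A tight I/O lower bound for matrix multiplication. arXiv:1702.02017, 2017.
- G. Syswerda. Uniform crossover in genetic algorithms. *ICGA*, 1989.
- V. Vaikuntanathan and O. Zamir. Improving algorithmic efficiency using cryptography: trapdoored matrices and applications. *SODA*, 2026.
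- Y. Wen, P. Vicol, J. Ba, D. Tran and R. Grosse. Flipout: efficient pseudo-independent weight perturbations on mini-batches. *ICLR*, 2018.
- H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 1975.

## Appendix A: Notation

Matrices are identified with vectors and carry the Frobenius norm. For linear operators, $\|\cdot\|$ is the operator norm, and for random variables it is the $L^2$ norm. Logarithms are natural.

For a symmetric tensor $a\in(\mathbb R^p)^{\otimes\ell}$, let $I_\ell(a)$ be the associated Hermite polynomial. It is linear in $a$, and $I_\ell(x^{\otimes\ell})(z)=\mathrm{He}_\ell(\langle x,z\rangle)$ for unit vectors $x$. We use the following standard facts (Janson, 1997, Chapters 3 and 4), where $Z\sim\mathcal N(0,I_p)$.

- **(G1)** Every square-integrable $h(Z)$ has an orthogonal expansion $h=\sum_\ell I_\ell(h_\ell)/\sqrt{\ell!}$, and $\|h\|^2=\sum_\ell\|h_\ell\|^2$.
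- **(G2)** If $Z,Z'$ are jointly Gaussian with standard marginals and $\mathbb E[ZZ'^\top]=C$, then $\mathbb E[h(Z)h(Z')]=\sum_\ell\langle h_\ell,C^{\otimes\ell}h_\ell\rangle$.
- **(G3)** If $XX^\top=I$, then $\mathbb E[I_\ell(a)(Z)\mid XZ]=I_\ell(X^{\otimes\ell}a)(XZ)$.

Let $\mathrm{id}_p=\sum_xe_x\otimes e_x$, and define $\Psi_j^p=I_{2j}(\operatorname{Sym}\mathrm{id}_p^{\otimes j})$. This rotation-invariant polynomial has degree $j$ in $\|z\|^2$. By Isserlis' formula,

$$\|\operatorname{Sym}\mathrm{id}_p^{\otimes j}\|^2=\frac{\mathbb E\|Z\|^{2j}}{(2j-1)!!}.$$

Hence

$$\|\Psi_j^p\|^2=\frac{(2j)!}{(2j-1)!!}\prod_{i=0}^{j-1}(p+2i).\tag{2}$$

We also use Gaussian concentration: a $1$-Lipschitz function of $Z$ is sub-Gaussian with variance proxy $1$, and has variance at most $1$.

## Appendix B: Two-Parent Analysis

**Proof of Theorem 1.** Conditionally on its signs, $E_i$ is an orthogonal image of $G$. It is therefore standard Gaussian, and $\mathbb E[\hat g]=g$.

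Put $Y=\mathbb E[E_1F(E_1)\mid G]$. Applying (1) to each coordinate gives

$$\mathbb E\|\hat g-g\|^2=\frac{\operatorname{tr}\Sigma}N+\Big(1-\frac1N\Big)\frac{\operatorname{tr}\operatorname{Cov}(Y)}{\sigma^2}.$$

This proves the lower bound. We have $Y_b=c_bG_b$, where $c_b=\mathbb E[s_{1b}F(E_1)\mid G]$. Given $G$, the signs $s_{1b}$ are orthonormal, so Bessel's inequality gives $\sum_bc_b^2\le\mathbb E[F(E_1)^2\mid G]$. Since $\|G_b\|=\|(E_1)_b\|$,

$$\operatorname{tr}\operatorname{Cov}(Y)\le\mathbb E\|Y\|^2=\mathbb E\sum_bc_b^2\|G_b\|^2\le\mathbb E\Big[\max_b\|E_b\|^2F(E)^2\Big].\tag{3}$$

Each $\|E_b\|$ is $1$-Lipschitz and has mean at most $t$. Their maximum therefore has mean at most $t+\sqrt{2\log q}$. The maximum is also $1$-Lipschitz, so its second moment is at most $\tau$.

Finally, suppose $F^2=1$. Bessel's inequality for the coordinates of $E$ gives $\|\mathbb E[EF]\|\le1$. Thus $\sigma^2\operatorname{tr}\Sigma\ge d-1$, which yields the stated ratio. ∎

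## Appendix C: Asymptotic Independence

Until the end of Appendix C.4 we consider one $m\times n$ matrix. Put $\delta=(t+2)/\min(m,n)$. We may assume $\delta\le1$, since otherwise Theorem 2 is trivial.

### C.1 Random Quadrature

**Proof of Lemma 1.** Start with the weights $p_l=1/L$. While more than $K$ weights are positive, choose $K+1$ of them. Find a nonzero vector $z$, supported on these indices, with

$$\sum_lz_lR_l^{2j}=0\qquad(0\le j<K).$$

The equation for $j=0$ shows that $z$ has entries of both signs. Hence $\{a:p+az\ge0\}$ is an interval $[-a_-,a_+]$ with $0<a_\pm<\infty$. Move to $p+a_+z$ with probability $a_-/(a_-+a_+)$, and to $p-a_-z$ otherwise.

This step has mean zero, preserves the $K$ moments, and sets at least one weight to zero. There are at most $L$ steps, each costing $\mathcal O(K^3)$. ∎

In Algorithm 2, $\mathbb E[\nu]$ is therefore the $\chi_{Kd}$ law, and $\nu$ is independent of $(U,V,\Theta)$. So $\rho_i\Theta$ is a standard Gaussian vector in $\mathbb R^{Kd}$, independent of $U$, $V$ and the tile choices. Given the rotations and the choices, $E_i$ is its image under a linear map with orthonormal rows. Thus $E_i$ is standard Gaussian.

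### C.2 Collisions Between Rotated Tiles

Let $P_b$ be the orthogonal projection of $\mathbb R^d$ onto $\{UXV^\top:X\text{ is supported on tile }b\}$. Define the orthogonal projections

$$A=\sum_bP_b\otimes P_b,\qquad B=\sum_bP_b\otimes P_b\otimes P_b.$$

Let $\iota=\mathrm{id}_d/\sqrt d$, and let $A_0$ be the projection onto $\iota$. Since $A\iota=\iota$, the operator $A_1=A-A_0$ is also a projection.

**Lemma 2 (Collision Bounds).** $\|\mathbb E[A_1]\|\le\delta$ *and* $\|\mathbb E[B]\|\le4\delta$.

*Proof.* After reordering tensor factors, $A=A^{\rm row}\otimes A^{\rm col}$, and the two factors are independent. Identify $\mathbb R^m\otimes\mathbb R^m$ with the $m\times m$ matrices. Then $A^{\rm row}$ fixes the identity matrix, and $\|A^{\rm row}X\|^2$ is the squared norm of the diagonal $t\times t$ blocks of $U^\top XU$.

Let $X$ be traceless, and put $X'=H^\top DXDH$. The permutation $\Pi$ sends a given off-diagonal entry of $X'$ into a diagonal block with probability $(t-1)/(m-1)\le t/m$. For the diagonal entries, $H_{ji}^2=1/m$ and $\operatorname{tr}X=0$ give

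$$X'_{ii}=\sum_{j\ne k}H_{ji}H_{ki}D_{jj}D_{kk}X_{jk}.$$

Therefore

$$\mathbb E[(X'_{ii})^2]=\frac1{m^2}\sum_{j<k}(X_{jk}+X_{kj})^2\le\frac{2\|X\|^2}{m^2}.$$

Adding the two contributions gives $\mathbb E\|A^{\rm row}X\|^2\le\frac{t+2}m\|X\|^2$.

So $\mathbb E[A^{\rm row}]$ acts as the identity on the identity matrix, and has norm at most $\delta$ on its orthogonal complement. The same holds for the columns. Their tensor product has norm at most $\delta$ on $\iota^\perp$, which proves the first claim.

For the second claim, note that $B=B(A\otimes I)$. For every $\psi$,

$$\|B\psi\|^2\le2\|(A_1\otimes I)\psi\|^2+2\|B(A_0\otimes I)\psi\|^2.$$

Write $(A_0\otimes I)\psi=\iota\otimes x$, where $\|x\|\le\|\psi\|$. Each $P_b$ has rank $t^2$, so

$$\|B(\iota\otimes x)\|^2=\sum_b\frac{t^2}d\|P_bx\|^2\le\delta\|\psi\|^2.$$

Taking expectations gives $\langle\psi,\mathbb E[B]\psi\rangle\le4\delta\|\psi\|^2$. ∎

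### C.3 Isolating the Radial Polynomials

Fix a square-integrable $h$ with mean zero. Let $Z=(Z^1,\dots,Z^K)$ be standard Gaussian in $\mathbb R^{Kd}$. Let $E$ be the perturbation that a worker builds when $Z$ replaces $\rho_i\Theta$, and define

$$\varphi(U,V,Z)=\mathbb E[h(E)\mid U,V,Z].$$

Let $\varphi_0$ be the orthogonal projection of $\varphi$ onto the polynomials in $\|Z\|^2$ of degree less than $K$. Put $\varphi_1=\varphi-\varphi_0$.

**Lemma 3 (Only Radial Polynomials Survive).** $\|\varphi_1\|^2\le(K^{-K}+6K^3\delta)\|h\|^2$.

*Proof.* Let $E$ and $E'$ be two workers built from the same $(U,V,Z)$, so that $\|\varphi\|^2=\mathbb E[h(E)h(E')]$. Condition on the rotations and on both workers' choices. Then $E$ and $E'$ are jointly Gaussian with cross-covariance

$$C=\sum_b\varepsilon_bP_b,\qquad\varepsilon_b=s_bs'_b\,\mathbf 1\{k_b=k'_b\}.$$

The $\varepsilon_b$ are independent. Their odd moments vanish, and their positive even moments equal $1/K$. By (G2),

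$$\|\varphi\|^2=\sum_{\ell\ge1}\langle h_\ell,T_\ell h_\ell\rangle,\qquad T_\ell=\mathbb E_{U,V}\sum_{\mathbf b}c(\mathbf b)\,P_{b_1}\otimes\dots\otimes P_{b_\ell}.$$

Here $\mathbf b$ ranges over words of $\ell$ tiles. If every tile occurs in $\mathbf b$ an even number of times and $u$ distinct tiles occur, then $c(\mathbf b)=K^{-u}$. Otherwise $c(\mathbf b)=0$. For fixed rotations, the projections indexed by the words are mutually orthogonal and sum to the identity. We bound $T_\ell$ in three cases.

*Odd degrees.* Here $T_\ell=0$.

*Degrees $\ell\ge2K$.* If $c(\mathbf b)>K^{-K}$, then $\mathbf b$ contains at most $K-1$ distinct tiles. Three of its first $2K-1$ letters must then coincide. Summing the projections of all words that coincide at three given positions gives $B$ acting on those positions. By Lemma 2,

$$T_\ell\preceq\Big(K^{-K}+4\delta\tbinom{2K-1}3\Big)I\preceq\Big(K^{-K}+\tfrac{16}3K^3\delta\Big)I.\tag{4}$$

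*Degrees $\ell=2j$ with $1\le j<K$.* The words with three equal letters again contribute at most $\frac{16}3K^3\delta I$. Every other word with $c(\mathbf b)\neq0$ uses $j$ tiles twice each. It has $c(\mathbf b)=K^{-j}$, and it is constant on the pairs of some perfect matching $\pi$ of the positions. Write $A^\pi$ for the product of copies of $A$ acting on the pairs of $\pi$, and define $A_0^\pi$ likewise. Then

$$T_{2j}\preceq\tfrac{16}3K^3\delta I+K^{-j}\sum_\pi\mathbb E[A^\pi].$$

Expand each factor of $A^\pi$ as $A_0+A_1$. The resulting terms are mutually orthogonal projections, and all except $A_0^\pi$ contain a factor $A_1$. Hence $A^\pi-A_0^\pi$ is at most the sum of $A_1$ over the $j$ pairs. Lemma 2 gives $\mathbb E[A^\pi]\preceq A_0^\pi+j\delta I$.

The number of matchings is $(2j-1)!!$, and $(2j-1)!!\le j^j\le K^j$ by the inequality of arithmetic and geometric means. Define

$$a_j=K^{-j}(2j-1)!!\,\langle h_{2j},\iota^{\otimes j}\rangle^2,$$

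so that $a_j\le\|h_{2j}\|^2$. Since $h_{2j}$ is symmetric, every matching gives the same value of $\langle h_{2j},A_0^\pi h_{2j}\rangle$. We conclude that

$$\langle h_{2j},T_{2j}h_{2j}\rangle\le a_j+\Big(\tfrac{16}3K^3+K\Big)\delta\,\|h_{2j}\|^2.\tag{5}$$

*The radial part.* It remains to show that $\varphi_0$ accounts for the terms $a_j$. The functions $\Psi^{Kd}_j(Z)$, $0\le j<K$, are an orthogonal basis of the space onto which we project. Given the rotations and choices, $E=XZ$ with $XX^\top=I$, so $X^{\otimes2}\mathrm{id}_{Kd}=\mathrm{id}_d$. By (G3) and (G1),

$$\mathbb E[\varphi\,\Psi_j^{Kd}(Z)]=\mathbb E[h(E)\Psi_j^d(E)]=\sqrt{(2j)!}\;d^{j/2}\langle h_{2j},\iota^{\otimes j}\rangle.$$

This vanishes for $j=0$, because $h$ has mean zero. Using (2),

$$\|\varphi_0\|^2=\sum_{j=1}^{K-1}a_j\prod_{i=0}^{j-1}\Big(1+\frac{2i}{Kd}\Big)^{-1}\ge\sum_{j=1}^{K-1}a_j\Big(1-\frac Kd\Big)\ge\sum_{j=1}^{K-1}\big(a_j-K\delta\|h_{2j}\|^2\big).\tag{6}$$

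Finally, $\|\varphi_1\|^2=\|\varphi\|^2-\|\varphi_0\|^2$. Combine (4), (5) and (6), and use $\frac{16}3K^3+2K\le6K^3$ for $K\ge2$. ∎

### C.4 Proof of Theorem 2

Exact Gaussianity was shown in Appendix C.1, and the workers are i.i.d. given $\omega$ by construction. For $h$ with mean zero,

$$\mathbb E[h(E_1)\mid\omega]=\int\varphi_0(\rho\Theta)\,d\nu(\rho)+\int\varphi_1(U,V,\rho\Theta)\,d\nu(\rho).$$

The first integrand is a fixed polynomial in $\rho^2$ of degree less than $K$. By Lemma 1, its integral equals its average over the $L$ independent radii. This polynomial has mean zero under the $\chi_{Kd}$ law. The second moment of the first integral is therefore

$$\|\varphi_0\|^2/L\le K^{-K}\|h\|^2.$$

For the second integral, recall that $(U,V,\rho\Theta)$ with $\rho\sim\nu$ has the law of $(U,V,Z)$. Jensen's inequality bounds its second moment by $\|\varphi_1\|^2$. By Lemma 3,

$$\operatorname{Var}(\mathbb E[h(E_1)\mid\omega])\le2K^{-K}\|h\|^2+2\|\varphi_1\|^2\le(4K^{-K}+12K^3\delta)\|h\|^2.$$

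This proves the theorem for one matrix.

In a network, the pairs (perturbation, shared state) of different matrices are independent. The map $h\mapsto\mathbb E[h\mid\omega]$ is then the tensor product of the maps for the individual matrices, and of the plain expectation for the vector parameters. Each factor fixes constants and sends mean-zero functions to mean-zero functions. On the mean-zero subspace, the squared norm of the tensor product is therefore the largest of the squared norms of its factors. ∎

### C.5 Proof of Corollary 1

For part 1, apply (1) and the definition of $\lambda$ to each linear functional of the statistic. Independent evaluation noise can be averaged out of $\mathbb E[h\mid\omega]$ first. This can only decrease the variance of $h$, so the same bound holds.

For part 2, let $p$ be the law of $h(E_1)$ and $p_\omega$ its conditional law. Applying the definition of $\lambda$ to the indicator of each value $y$ gives

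$$\mathbb E\,\chi^2(p_\omega\Vert p)\le\sum_{y}\frac{\lambda\,p(y)(1-p(y))}{p(y)}\le\lambda(v-1).$$

Relative entropy is convex, additive over products, and at most the $\chi^2$ divergence. Hence

$$\mathrm{KL}\big(\mathbb E[p_\omega^{\otimes N}]\,\Vert\,p^{\otimes N}\big)\le N\lambda(v-1).$$

Pinsker's inequality completes the proof.

For part 3, Taylor's theorem and part 1 give

$$\mathbb E[J(M+\alpha\hat g)]\ge J(M)+\alpha\|g\|^2-\frac{\alpha^2}2\Big(\|Q\|\,\|g\|^2+\frac{1+N\lambda}N\operatorname{tr}(Q\Sigma)\Big).$$

Use $\alpha\|Q\|\le1$ and sum over the iterations. ∎

## Appendix D: Lower Bound for Additive Methods

**Proof of Theorem 3.** *The fitness.* Let

$$\phi(E)=\sup\{\langle E,\Delta\rangle:\Delta\in\mathcal C,\ \|\Delta\|\le1\},\qquad\mathcal A=\{E:\phi(E)\le w+2\sqrt{\log d}\}.$$

The function $\phi$ is $1$-Lipschitz, so $\mathcal A^c$ has Gaussian measure at most $d^{-2}$. Suppose $E,E'\in\mathcal A$ and $E-E'\in\mathcal C$. Pairing both points with the unit vector along $E-E'$, and using the symmetry of $\mathcal C$, gives

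$$\|E-E'\|\le\Lambda:=2(w+2\sqrt{\log d}).\tag{7}$$

Draw $\theta\sim\mathcal N(0,I_d/d)$. An evaluation at $E$ returns

$$\mathbf 1_{\mathcal A}(E)\operatorname{sign}(\langle\theta,E\rangle+\xi),$$

with fresh noise $\xi\sim\mathcal N(0,1)$. By Gaussian integration by parts, the ES gradient of this fitness is

$$g=\sqrt{\frac{2}{\pi(1+\|\theta\|^2)}}\;\theta+e,\qquad\|e\|\le\frac1d.\tag{8}$$

The error $e$ comes from the indicator. Its inner product with any unit vector is at most $\mathbb P(\mathcal A^c)^{1/2}$ by Cauchy–Schwarz.

*The posterior.* We use a standard Bayesian regression argument. For each query in $\mathcal A$, reveal $\langle\theta,E_i\rangle+\xi_i$ itself. Queries outside $\mathcal A$ carry no information. Let $X$ be the matrix whose rows are the queries in $\mathcal A$.

Each query depends only on earlier observations and independent randomness. The posterior of $\theta$ is therefore Gaussian with covariance $(dI+X^\top X)^{-1}\preceq I/d$. Let $\mu$ be its mean, and let $x_1\ge x_2\ge\dots$ be the singular values of $X$. Since $\mathbb E\|\theta\|^2=1$,

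$$\mathbb E\|\mu\|^2=1-\mathbb E\operatorname{tr}(dI+X^\top X)^{-1}=\frac1d\,\mathbb E\sum_j\frac{x_j^2}{d+x_j^2}.$$

Replace each row of $X$ by one fixed row of $X$ from the same class. The result has rank at most $k$, and by (7) it is within squared Frobenius distance $N\Lambda^2$ of $X$. The Eckart–Young theorem gives $\sum_{j>k}x_j^2\le N\Lambda^2$. Hence

$$\mathbb E\|\mu\|^2+\frac1d\le\frac{N_{\rm eff}}d,\qquad N_{\rm eff}:=k+1+\frac{N\Lambda^2}d.$$

*The upper bound on SNR.* Given the observations and the method's randomness, the conditional expectation of $|\langle\hat g,\theta\rangle|$ is at most $\|\hat g\|(\|\mu\|^2+1/d)^{1/2}$. By (8) and Cauchy–Schwarz,

$$|\mathbb E\langle\hat g,g\rangle|\le(\mathbb E\|\hat g\|^2)^{1/2}\Big(\sqrt{\frac2\pi}\sqrt{\frac{N_{\rm eff}}d}+\frac1d\Big)\le(\mathbb E\|\hat g\|^2)^{1/2}\sqrt{\frac{N_{\rm eff}}d}.$$

The last step uses $N_{\rm eff}\ge1$ and $d\ge25$. This proves the first claim.

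*Algorithm 1.* The update is unbiased for every $\theta$, so $\mathbb E\langle\hat g,g\rangle=\mathbb E\|g\|^2$. This tends to $1/\pi$ by (8), because $\|\theta\|\to1$ in probability and $\|g\|\le 1$. Conditional independence and (3) give

$$\mathbb E\|\hat g\|^2\le\frac dN+\mathbb E\|Y\|^2\le\frac dN+\tau.$$

When $N\tau=o(d)$, the second claim follows. ∎

## Appendix E: Cost Analysis

**Proof of Proposition 1.** Each worker appears on exactly one list for each tile. Its multiply-adds, activation reads and writes are therefore those of tiled inference. Each of the $c$ versions of each tile is loaded at most once, which takes $cd$ reads. The lists hold $N$ indices and $c$ lengths for each of the $d/t^2$ tiles. In Algorithm 2, the two fast Walsh–Hadamard transforms take $\mathcal O(m\log m+n\log n)$ operations and accesses per worker.

Forming the parents takes $\mathcal O(cd)$ operations, and building the lists takes $\mathcal O((N+c)d/t^2)$. For the update in Algorithm 2, compute the scalars

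$$c_{kb}=\sum_iF_i\,\rho_i\,s_{ib}\,\mathbf 1\{k_{ib}=k\},$$

and then the tiles $\sum_kc_{kb}\Theta_b^k$. This takes $\mathcal O(Nd/t^2+Kd)$ operations. Rotating $M$ and rotating the update back take $\mathcal O(d\log d)$, and Lemma 1 takes $\mathcal O(K^{K+3})$. Algorithm 1 needs only one scalar per tile, and no rotation or quadrature. ∎

**Proof of Corollary 2.** For large $n$ we have $K\le\log n$. Minimality of $K$ gives $K^K\le eKn$. By Theorem 2,

$$N\lambda\le\frac{4N}n+\frac{12N(t+2)\log^3n}n=\mathcal O\Big(\frac{t^2\log^6n}n\Big)=\mathcal O\Big(\frac1{\log^2n}\Big).$$

By Proposition 1, all additional operations and accesses, divided by $Nd/t$, total

$$\mathcal O\Big(\frac{(K^2+\log n)\,t}N+\frac1t+\frac{t\log n}n+\frac{K^4n\,t}{Nd}\Big)=o(1).$$

The arithmetic, reads and writes of tiled inference are each at least $Nd/t$. ∎
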